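# Beyond Toy Examples: The Size of Complete Benchmarks for GNN Expressiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) measure a Graph Neural Network (GNN) by the patterns it can count under homomorphism, and they exclude each remaining pattern with its own pair of counterexample graphs. We ask how large a *single* pair must be to exclude all remaining patterns at once. Such a pair is a complete benchmark. For example, an aggregation-based architecture is bounded by 2-FWL if and only if it fails on all products of the rook's graph and the Shrikhande graph with a third graph, and almost every large third graph gives the correct verdict.

For $k$-FWL and its local variants we find a threshold. If the benchmark may misjudge the order by $d$, it needs $2^{\Omega(k/(d+1))}$ vertices, yet $k^{O(1/\varepsilon)}$ vertices suffice once $d\ge k^{1+\varepsilon}$. For Subgraph $k$-GNN we show that the smallest exact benchmark has $2^{\tilde\Theta(k^2)}$ vertices. We also construct an exact benchmark for Local 2-FGNN, without assuming closure under minors.

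## 1 Introduction

The expressive power of a GNN is often demonstrated on a few pairs of graphs, either chosen by hand or taken from a collection such as BREC (Wang & Zhang, 2023). This evidence is one-sided. A model that separates two 2-FWL-equivalent graphs is not bounded by 2-FWL, but a model that fails on every pair tried might succeed on the next one. Upper bounds are therefore proved separately for each architecture.

Homomorphism expressivity (Zhang et al., 2024) suggests a way around this. It describes a model $M$ by the family $\mathcal F^M$ of patterns that $M$ can count. The definition requires that for every $F\notin\mathcal F^M$ there be a pair of $M$-equivalent graphs with different counts of $F$. Suppose the two quantifiers could be exchanged. Then one pair would expose everything that $M$ cannot do, and failure on that pair would prove an upper bound.

For many minor-closed families, pairs of this kind can be assembled from forbidden minors (see Section 3.2). That argument does not tell us how small they can be. This paper asks: *how large must a complete benchmark be?*

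**Our contributions.** We call such a pair a *universal counterexample*. For a hierarchy of models we also allow a *slack* $d$: the pair must hide every pattern countable at order $k$ and expose every pattern not countable at order $k+d$.

- **Folklore-type and Local GNNs.** Slack $k^{1-\varepsilon}$ forces size $2^{\Omega(k^\varepsilon)}$, while slack $k^{1+\varepsilon}$ permits polynomial size (Theorem 3.4). The construction uses no forbidden minors.
- **Subgraph GNNs.** Without slack, the optimal size lies between $2^{\Omega(k^2/\log k)}$ and $2^{O(k^2\log k)}$ (Theorem 3.5).
- **Existence.** Every minor-closed homomorphism expressivity has a universal counterexample, whether or not Fürer graphs witness its maximality. So does Local 2-FGNN (Theorem 3.3).

**Implications.** **First**, a universal counterexample tests every architecture built from multiset aggregation, without assuming that the architecture has a homomorphism expressivity (Section 4.1). **Second**, it gives counterexamples of linear size for every failure of subgraph counting (Section 4.2).

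## 2 Preliminary

**Notations.** Graphs are finite, simple and unlabeled. We write $G+H$ for the disjoint union, $G\times H$ for the categorical product, and $\mathsf{tw}$ for treewidth. We write $\mathsf{fvs}(F)$ for the least number of vertices whose deletion turns $F$ into a forest. An *induced minor* is obtained by deleting vertices and contracting edges. The *cone* over $G$ adds one vertex adjacent to all others.

**Homomorphism and weak homomorphism.** Let $\mathsf{hom}(F,G)$ be the number of homomorphisms from $F$ to $G$. A *weak homomorphism* maps each edge to an edge or to a single vertex, and $\mathsf{whom}(F,G)$ counts these maps. Grouping them by their collapsed edges gives

$$\mathsf{whom}(F,G)=\sum_{P}\mathsf{hom}(F/P,G),\tag{1}$$

where $P$ ranges over the partitions of $V_F$ into connected sets.

Let $G\otimes L$ be the graph on $V_G\times V_L$ in which $(g,a)$ and $(h,b)$ are adjacent iff $ab\in E_L$ and $g,h$ are equal or adjacent. Then

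$$\mathsf{hom}(F,G\otimes L)=\mathsf{whom}(F,G)\cdot\mathsf{hom}(F,L).\tag{2}$$

**Graph neural networks.** Two graphs are *$M$-equivalent* if model $M$ gives them the same representation. A model $N$ is *bounded by* $M$ if $M$-equivalence implies $N$-equivalence. Let $\mathcal F^M$ be the family of all $F$ such that $\mathsf{hom}(F,\cdot)$ is invariant under $M$-equivalence. It is closed under disjoint unions. We say that $M$ *has a homomorphism expressivity* if these counts in turn determine $M$-equivalence.

We use Subgraph $k$-GNN, Local $k$-GNN, Local $k$-FGNN and $k$-FGNN (that is, $k$-FWL) as defined by Zhang et al. (2024), and abbreviate them $\mathsf{Sub}(k)$, $\mathsf L(k)$, $\mathsf{LF}(k)$ and $\mathsf F(k)$. MPNN is $\mathsf{Sub}(0)$.

A *canonical decomposition* of width $k$ is a rooted tree decomposition of even depth whose bags are multisets. Bags have size $k$ at even depth and $k+1$ at odd depth, and each even bag is contained in the adjacent odd bags.

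**Fact 2.1** (Zhang et al., 2024; Neuen, 2024; Neuen & Seppelt, 2026). *All these models have a homomorphism expressivity. Moreover:*

a) *$\mathcal F^{\mathsf F(k)}=\{F:\mathsf{tw}(F)\le k\}$, and $\mathcal F^{\mathsf{Sub}(k)}$ consists of the graphs in which every component has $\mathsf{fvs}\le k$.*

b) *$\mathsf L(k)$-equivalence is equality of homomorphism counts from all graphs having a canonical decomposition of width $k$ in which each odd node has one child. For $\mathsf{LF}(2)$ the width is 2, and an odd node may have several children if its new vertex is equal or adjacent to a vertex of its parent's bag.*

c) *$\mathcal F^{\mathsf F(k-1)}\subset\mathcal F^{\mathsf L(k)}\subset\mathcal F^{\mathsf{LF}(k)}\subset\mathcal F^{\mathsf F(k)}$ for $k\ge2$.*

Zhang et al. state the condition for $\mathsf{Sub}(k)$ on the whole pattern. It has to be read componentwise, since counts multiply over components.

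**Fürer graphs.** Let $X$ be a graph with a homomorphism $p:X\to J$. A *lift* of a homomorphism $\pi:F\to J$ is a homomorphism $f:F\to X$ with $p\circ f=\pi$. A *$J$-witness* is a pair $(X_0,X_1)$ of graphs with homomorphisms to $J$ such that every $\pi$ has at least as many lifts to $X_0$ as to $X_1$, and $\mathrm{id}_J$ has strictly more. It follows that $\mathsf{hom}(F,X_0)\ge\mathsf{hom}(F,X_1)$, and equality forces equality of the lift counts for every $\pi:F\to J$.

For a connected graph $J$ with an edge, the Fürer graph $X_0(J)$ has the vertices $(a,S)$ with $a\in V_J$, $S\subset N_J(a)$ and $|S|$ even (Fürer, 2001). Vertices $(a,S)$ and $(b,T)$ are adjacent iff $ab\in E_J$ and $(b\in S\leftrightarrow a\in T)$. The twisted graph $X_1(J)$ negates the last condition on one edge of $J$.

This pair is a $J$-witness (Roberson, 2022). Indeed, lifts are the solutions of two linear systems over $\mathbb F_2$ with the same matrix, and the system for $X_0(J)$ is homogeneous. For $\pi=\mathrm{id}_J$, the equations for $X_1(J)$ sum to $0=1$.

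**Fact 2.2** (Neuen, 2024; Neuen & Seppelt, 2026). *If $\mathsf{tw}(F)<\mathsf{tw}(J)$, or if every component of $F$ has smaller $\mathsf{fvs}$ than $J$, then $\mathsf{hom}(F,X_0(J))=\mathsf{hom}(F,X_1(J))$.*

## 3 Universal Counterexamples for Graph Neural Networks

### 3.1 Universal counterexamples

Large cliques have no homomorphism to a fixed graph, so no fixed pair separates them. Equation (2) isolates this obstacle in the factor $\mathsf{hom}(F,L)$, which leads to the following definition.

**Definition 3.1.** For graphs $G,H$, let $\delta(F)=\mathsf{whom}(F,G)-\mathsf{whom}(F,H)$.

a) $(G,H)$ is a *universal counterexample* for $M$ if $\mathcal F^M=\{F:\delta(F)=0\}$.

b) For a hierarchy $M(1),M(2),\dots$, it is a universal counterexample for $M(k)$ *with slack $d$* if $\delta=0$ on $\mathcal F^{M(k)}$ and $\delta\ne0$ outside $\mathcal F^{M(k+d)}$.

Its *size* is $\max(|V_G|,|V_H|)$.

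In case (a), the graphs $G\otimes K_t$ and $H\otimes K_t$ agree on all of $\mathcal F^M$ and disagree on every $t$-colorable pattern outside it.

**Example 3.2.** The $4\times4$ rook's graph $R$ and the Shrikhande graph $S$ form a universal counterexample for 2-FGNN.

To see this, note that $X_0(K_4)$ and $X_1(K_4)$ are strongly regular with parameters $(16,6,2,2)$, and only the first contains $K_4$. So they are $R$ and $S$ (Shrikhande, 1959). By (1), $\delta(F)$ is a sum of nonnegative terms, one for each contraction of $F$. All terms vanish if $\mathsf{tw}(F)\le2$. A connected graph of larger treewidth contracts to $K_4$, whose term is positive. Disconnected patterns follow by multiplying over components. In the same way, $(2C_3,C_6)$ is universal for MPNN.

### 3.2 Main results

We first establish existence.

**Theorem 3.3.** *Let $M$ have a homomorphism expressivity, and assume one of the following:*

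a) *$\mathcal F^M$ is closed under minors;*

b) *$\mathcal F^M$ is closed under induced minors and $K_4\notin\mathcal F^M$.*

*Then $M$ has a universal counterexample with $\delta\ge0$. Case (a) covers Subgraph $k$-GNN, Local $k$-GNN and $k$-FGNN for all $k$. Case (b) covers Local 2-FGNN.*

Our first main result locates the slack at which small benchmarks become possible.

**Theorem 3.4.** *Let $M(k)$ be Local $k$-GNN, Local $k$-FGNN or $k$-FGNN, with $k\ge2$.*

a) *Every universal counterexample for $M(k)$ with slack $d\ge0$ has size at least $2^{k/(40(d+1))}$.*

b) *For $0<\varepsilon\le1$ and all sufficiently large $k$, there is one with slack $\lceil k^{1+\varepsilon}\rceil$ and size $k^{O(1/\varepsilon)}$.*

c) *For all sufficiently large $k$, there is one with slack $k(\log k)^{O(1)}$ and size $k^{O(\log k)}$.*

The upper bounds start from the Fürer graphs of one cubic expander $J$. We replace their vertices by consistent *sets* of at most $q$ vertices. The resulting pair hides every pattern of treewidth below about $\mathsf{tw}(J)/q$. It exposes every pattern containing a model of $J$ whose branch sets overlap at most $q$ times, and a flow argument finds such a model in every pattern of large treewidth.

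Overlaps are essential to this approach. With $q=1$, the graph $J$ would be a minor of a grid and hence planar. Treewidth above $k$ would then require $\Omega(k^2)$ vertices, and all smaller cliques would be missed.

The lower bound is a rank argument. Gluing patterns along $b$ vertices turns $\delta$ into a matrix of rank at most $2n^b$, where $n$ is the size of the pair. Universality forces this matrix to have a large nonsingular submatrix. Full proofs are in Appendices C and E.

**Discussions with [DM26].** This recent preprint studies membership tests of the form $F\in\mathcal C\iff\mathsf{hom}(F,A)=\mathsf{hom}(F,B)>0$. Its construction concerns minor-closed classes that are closed under Roberson's weak oddomorphisms, and it also gives a class admitting no such test. We therefore claim no priority for existence in that setting, which contains $k$-FGNN and Subgraph $k$-GNN, nor for the counting identities of Example 3.2. Theorem 3.3 drops the oddomorphism hypothesis and, in case (b), minor-closure. Our main contributions are the size bounds and the test for architectures in Section 4.1.

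### 3.3 Extending to Subgraph GNNs

For Subgraph GNNs we determine the size without slack, up to logarithmic factors in the exponent.

**Theorem 3.5.** *The least size $n_k$ of a universal counterexample for Subgraph $k$-GNN satisfies*

$$2^{\Omega(k^2/\log k)}\le n_k\le2^{O(k^2\log k)}.$$

*In contrast, each single $F\notin\mathcal F^{\mathsf{Sub}(k)}$ has a pair of size $2^{O(k)}$ with $\delta(F)\neq0$ and $\delta=0$ on $\mathcal F^{\mathsf{Sub}(k)}$.*

Universality thus nearly squares the exponent. Both of our lower bounds also apply to the total size of a benchmark consisting of many pairs (Remark C.3).

## 4 Implications

### 4.1 Complete tests for expressivity

An *aggregation architecture* computes a finite or infinite sequence of colorings of vertex tuples, starting from their atomic types. Each new color of a tuple $\mathbf u$ is a perfect hash of finitely many multisets of the form

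$$\{\!\{(c_1(\mathbf y_1),\dots,c_r(\mathbf y_r)):\mathbf w\in V_G^{\,\ell},\ \mathsf{atp}(\mathbf u,\mathbf w)\in\Theta\}\!\}.$$

Here $\ell\ge0$, the $c_i$ are earlier colorings, each $\mathbf y_i$ is a fixed selection of entries of $(\mathbf u,\mathbf w)$, and $\Theta$ is a fixed set of atomic types. The graph representation is the sequence of colors of the empty tuple. This covers all models of Section 2 at any depth, as well as node-deleting Subgraph GNNs and features that count fixed substructures.

**Theorem 4.1.** *Let $M$ and $M'$ have homomorphism expressivities, and let $(G,H)$ satisfy $\delta=0$ on $\mathcal F^M$ and $\delta\ne0$ outside $\mathcal F^{M'}$. Let $N$ be an aggregation architecture, or any model with a homomorphism expressivity.*

a) *If $N$ is bounded by $M$, then $G\otimes L$ and $H\otimes L$ are $N$-equivalent for every $L$.*

b) *If $N$ is not bounded by $M'$, then $N$ distinguishes them for a $1-o(1)$ fraction of the graphs $L$ on $\{1,\dots,n\}$, as $n\to\infty$.*

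c) *If in (b) the model $N$ has a contraction-closed homomorphism expressivity, then $N$ already distinguishes $G$ from $H$.*

With Theorem 3.4, this gives pairs of polynomial size that determine the WL order of every such architecture up to the gap between $k$ and $k+\lceil k^{1+\varepsilon}\rceil$. At order two the test is exact.

**Corollary 4.2.** *An aggregation architecture is bounded by 2-FWL iff it fails to distinguish $R\otimes L$ from $S\otimes L$ for every $L$. A model with a contraction-closed homomorphism expressivity is bounded by 2-FWL iff it fails to distinguish $R$ from $S$.*

The factor $L$ cannot be dropped in general. A model that only counts $K_5$ fails on $(R,S)$ but is not bounded by 2-FWL.

### 4.2 Subgraph counting power

Arvind et al. (2020) used $R$ and $S$ to show that 2-FWL cannot count certain paths, cycles and matchings. Products of the same pair handle every pattern.

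**Corollary 4.3.** *Let $(G,H)$ be the pair given by Theorem 3.3 for $M$. If $M$ cannot subgraph-count an $s$-vertex graph $F$, then $G\otimes K_t$ and $H\otimes K_t$ contain different numbers of copies of $F$ for some $1\le t\le s$. For 2-FGNN one may use $(R,S)$, so counterexamples with at most $16s$ vertices always exist.*

*Proof.* The subgraph count equals $\sum\alpha(\tilde F)\mathsf{hom}(\tilde F,\cdot)$, summed over the homomorphic images $\tilde F$ of $F$, and $\alpha(\tilde F)$ has sign $(-1)^{s-|V_{\tilde F}|}$ (Curticapean et al., 2017). By (2), the two counts differ by $\sum\alpha(\tilde F)\delta(\tilde F)\mathsf{hom}(\tilde F,K_t)$.

Each $\mathsf{hom}(\tilde F,K_t)$ is a monic polynomial in $t$ of degree $|V_{\tilde F}|$. Some image lies outside $\mathcal F^M$, and the largest such images contribute leading terms of the same sign. So the difference is a nonzero polynomial of degree at most $s$. It vanishes at $0$ and hence cannot vanish on all of $1,\dots,s$. ∎

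## 5 Conclusion

Exchanging two quantifiers in the definition of homomorphism expressivity turns counterexamples into complete tests for upper bounds. At orders one and two, the familiar toy pairs already provide such tests. At higher orders exact tests are exponentially large, with a nearly quadratic exponent for Subgraph GNNs. For Local and Folklore-type GNNs, polynomial size becomes possible as the slack passes $k^{1+o(1)}$.

# Appendix

## A More Related Work

**Homomorphism indistinguishability.** The inequality between the two Fürer counts is due to Roberson (2022). Seppelt (2023) used expansions such as (1) to relate closure properties of pattern families to operations on graphs. The translation of architectures into polynomials in Appendix G is in the spirit of Geerts & Reutter (2022).

**Techniques from other areas.** Simulating a sparse constraint system through overlapping branch sets is the method of Marx (2010). Lemma C.2 is the rank bound for connection matrices (Freedman et al., 2007), and we apply it in the manner of nondeterministic rank (de Wolf, 2003). The gadget in Appendix F.1 simplifies the vertex cover gadget of Censor-Hillel et al. (2017). Lemma F.1 adapts the kernelization argument of Thomassé (2010).

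## B Limitations and Open Directions

**Exact size for $k$-FGNN.** We prove a lower bound of $2^{\Omega(k)}$ without slack, but our only upper bound depends on the forbidden minors for treewidth. We do not know whether $2^{\mathrm{poly}(k)}$ vertices suffice, or whether polynomial size is possible with slack $O(k)$.

**Higher-order Local FGNN.** For $k\ge3$, the pair for $k$-FGNN serves Local $k$-FGNN with slack 1. Existence without slack remains open. Some hypothesis on the model is needed in general, since there are uncountably many homomorphism expressivities (Roberson, 2022) and only countably many pairs.

**Scope of the test.** Theorem 4.1 concerns graph-level distinguishing power with perfect hashing. It decides whether $N$ is bounded by $M$, and does not decide whether $M$ is bounded by $N$. The required size of $L$ depends on $N$.

## C Two Basic Tools

### C.1 Powers of a witness

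Let $p:X\to J$ be a homomorphism. Vertices $x,y$ of $X$ *conflict* if $p(x)=p(y)$ and $x\ne y$, or if $p(x)p(y)\in E_J$ and $xy\notin E_X$. The vertices of the graph $X^{[q]}$ are the conflict-free sets of at most $q$ vertices of $X$, including the empty set. Two distinct sets are adjacent iff their union is conflict-free. This graph has at most $(|V_X|+1)^q$ vertices.

Two vertex sets *touch* if they intersect or are joined by an edge. A *$q$-model* of $J$ in $F$ is a family of nonempty connected sets $U_a\subset V_F$, for $a\in V_J$, such that $U_a$ and $U_b$ touch whenever $ab\in E_J$ and each vertex of $F$ lies in at most $q$ of the sets. A 1-model is a minor model.

**Lemma C.1.** *Let $(X_0,X_1)$ be a $J$-witness, and let $\delta$ belong to the pair $(X_0^{[q]},X_1^{[q]})$.*

a) *$\delta(F)\ge0$ for all $F$, and $\delta(F)>0$ if $F$ contains a $q$-model of $J$.*

b) *If $q=1$ and $\mathsf{hom}(F',X_0)=\mathsf{hom}(F',X_1)$ for all minors $F'$ of $F$, then $\delta(F)=0$.*

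c) *If $X_i=X_i(J)$ and $q(\mathsf{tw}(F)+1)\le\mathsf{tw}(J)$, then $\delta(F)=0$.*

*Proof.* A weak homomorphism $f:F\to X_i^{[q]}$ determines the sets $U_a=\{u:a\in p(f(u))\}$, and each vertex of $F$ lies in at most $q$ of them. Fix any family $\mathcal U=(U_a)_{a\in V_J}$ with this property. Define a graph $F_{\mathcal U}$ whose vertices are the pairs $(a,C)$ with $C$ a component of $F[U_a]$. Join $(a,C)$ and $(b,C')$ iff $ab\in E_J$ and $C,C'$ touch. Let $\pi_{\mathcal U}(a,C)=a$.

A weak homomorphism with family $\mathcal U$ chooses one vertex of $p^{-1}(a)$ for each $a$ and each $u\in U_a$. Avoiding conflicts of the first kind means that this choice is constant on each component of $F[U_a]$. Avoiding conflicts of the second kind means that the choices form a homomorphism from $F_{\mathcal U}$. So these weak homomorphisms correspond bijectively to the lifts of $\pi_{\mathcal U}$.

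It follows that each $\mathcal U$ contributes a nonnegative amount to $\delta(F)$. If $\mathcal U$ is a $q$-model, then $\pi_{\mathcal U}$ is an isomorphism onto $J$ and the contribution is positive. This proves (a). For $q=1$, the graph $F_{\mathcal U}$ is a minor of $F$, which proves (b).

For (c), take an optimal tree decomposition of $F$ and replace each vertex $u$ in every bag by the at most $q$ pairs $(a,C)$ with $u\in C$. This is a tree decomposition of $F_{\mathcal U}$, so $\mathsf{tw}(F_{\mathcal U})<\mathsf{tw}(J)$ and Fact 2.2 applies. ∎

### C.2 A rank bound

**Lemma C.2.** *Let $(G,H)$ have size $n$. Let $A_i$ and $B_j$ be graphs such that each $A_i$ and each $B_j$ share exactly a fixed set $Z$ of $b$ vertices. Then the matrix $(\delta(A_i\cup B_j))_{i,j}$ has rank at most $2n^b$.*

*Proof.* We have $\mathsf{whom}(A_i\cup B_j,G)=\sum_{f:Z\to V_G}a_i(f)b_j(f)$, where $a_i(f)$ and $b_j(f)$ count the weak homomorphisms from $A_i$ and $B_j$ that extend $f$. This is a sum of at most $n^b$ matrices of rank at most one. The same holds for $H$. ∎

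**Remark C.3.** Consider a list of pairs with $n$ vertices in total, evaluated by weak or ordinary homomorphism counts. A generic linear combination of their matrices is nonzero exactly where some pair separates the pattern, and it has rank at most $n^b$. The lower bounds below therefore apply to such lists as well.

## D Proof of Theorem 3.3

### D.1 Part 1: the construction

Under either hypothesis, a graph lies in $\mathcal F^M$ iff all its components do. Let $\mathcal O$ be the set of minimal graphs outside $\mathcal F^M$, under minors in case (a) and under induced minors in case (b). Its members are connected. If $\mathcal O$ is empty, take $G=H=K_1$.

The set $\mathcal O$ is finite. In case (a) this is the Graph Minor Theorem (Robertson & Seymour, 2004). In case (b), a graph with a $K_4$ minor has $K_4$ as an induced minor, so every member of $\mathcal O$ other than $K_4$ is $K_4$-minor-free. These graphs are well-quasi-ordered by induced minors (Thomas, 1985).

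For $J\in\mathcal O$, choose $M$-equivalent graphs $A,B$ with $\mathsf{hom}(J,A)\ne\mathsf{hom}(J,B)$. Put $Y_0=A\times A+B\times B$ and $Y_1=A\times B+A\times B$. For connected $F$,

$$\mathsf{hom}(F,Y_0)-\mathsf{hom}(F,Y_1)=(\mathsf{hom}(F,A)-\mathsf{hom}(F,B))^2.$$

Multiplying over components gives $\mathsf{hom}(F,Y_0)\ge\mathsf{hom}(F,Y_1)$ for all $F$, with equality on $\mathcal F^M$ and strict inequality at $J$. Every $\pi:F\to J$ has exactly $\mathsf{hom}(F,Y_i)$ lifts to $X_i=Y_i\times J$. So $(X_0,X_1)$ is a $J$-witness whose counts agree on $\mathcal F^M$.

In case (a), let $(G_J,H_J)=(X_0^{[1]},X_1^{[1]})$ and apply Lemma C.1. In case (b), let $G_J$ and $H_J$ be the cones over $X_0$ and $X_1$. Grouping weak homomorphisms by the preimage $U$ of the apex and using (1) gives

$$\mathsf{whom}(F,G_J)=\sum_{U\subset V_F}\sum_P\mathsf{hom}((F-U)/P,X_0),$$

and likewise for $H_J$. The graphs on the right are exactly the induced minors of $F$.

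In both cases the difference for $(G_J,H_J)$ is nonnegative, vanishes on $\mathcal F^M$, and is positive whenever $F$ contains $J$ in the relevant order. Let $G$ and $H$ be the disjoint unions of the $G_J$ and of the $H_J$. For connected $F$ the differences add, so $\delta(F)\ge0$, with equality iff $F\in\mathcal F^M$. For general $F$, both counts are products of positive factors over the components, and the same conclusion follows.

### D.2 Part 2: the models

We use two results of Seppelt (2023, Lemma 6 and Theorems 8 and 15). Suppose $M$-equivalence is equality of homomorphism counts from a class $\mathcal C$.

- If $\mathcal C$ is closed under edge contraction, so is $\mathcal F^M$. If $\mathcal C$ is also closed under edge deletion, then $\mathcal F^M$ is minor-closed.
- If a finite linear combination of homomorphism counts from non-isomorphic graphs is $M$-invariant, then every graph with a nonzero coefficient lies in $\mathcal F^M$.

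The families in Fact 2.1(a) are minor-closed. The decompositions in Fact 2.1(b) survive contraction, by applying the quotient map to every bag. Those for $\mathsf L(k)$ also survive edge deletion. Since $K_4\notin\mathcal F^{\mathsf{LF}(2)}$, it remains to show that $\mathcal F^{\mathsf{LF}(2)}$ is closed under vertex deletion.

The number of homomorphisms from $F$ to the cone over $A$ is $\sum_I\mathsf{hom}(F-I,A)$, summed over the independent sets $I$ of $F$. By the second result above, it suffices to show that taking cones preserves $\mathsf{LF}(2)$-equivalence.

We use the equivalent form of Local 2-FGNN from Zhang et al. (2024, Appendix C.1). It refines $\chi(u,v)$ by three multisets: the colors in row $u$, the colors in column $v$, and the pairs $(\chi(w,v),\chi(u,w))$ for $w\in N[u]\cup N[v]$. Let $\chi$ be the joint stable coloring of two equivalent graphs. Then $\chi(u,v)$ determines $\chi(u,u)$ and $\chi(v,v)$, and the two graphs have the same multiset of diagonal colors. Extend $\chi$ to the apex $z$ by

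$$\chi(z,v)=(1,\chi(v,v)),\qquad\chi(u,z)=(2,\chi(u,u)),\qquad\chi(z,z)=3.$$

The extension is stable:

- For an old pair $(u,v)$, each multiset gains one entry, which is determined by $\chi(u,u)$ and $\chi(v,v)$.
- For $(z,v)$, the multisets are determined by the old column of $v$ and the multiset of diagonal colors. The case $(u,z)$ is symmetric.
- For $(z,z)$, they are determined by the multiset of diagonal colors.

The extension also refines atomic types and gives both cones the same multiset of rows. So the cones are equivalent. ∎

## E Proof of Theorem 3.4

### E.1 Part 1: the lower bound

Let the pair have size $n$, and put $D=d+1$ and $s=k+d+2$. Its two graphs are non-isomorphic and have equally many vertices, so $n\ge2$. This proves the claim when $D>s/40$. Assume now that $D\le s/40$.

Split a set of $s$ vertices into $a=\lfloor s/(2D)\rfloor\ge20$ blocks of size $D$ and a remainder $W$ of size $r\ge s/2\ge20D$. Greedily choose a family $\mathcal C$ of $\lfloor r/2\rfloor$-subsets of $W$ such that $|T\setminus S|\ge D$ for all distinct $S,T\in\mathcal C$. Each choice excludes at most $\sum_{i\le r/10}\binom ri\le2^{r/2}$ sets, so

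$$|\mathcal C|\ge\frac{2^{r/2}}{r+1}\ge2^{r/4}.$$

For $\sigma=(S_1,\dots,S_a)\in\mathcal C^a$, let $A_\sigma$ consist of a clique on $W$, a clique on the union of the blocks, and all edges between block $i$ and $S_i$ for each $i$. For $\tau=(T_1,\dots,T_a)\in\mathcal C^a$, let $B_\tau$ have the same vertices and all edges between block $i$ and $W\setminus T_i$ for each $i$.

If $\sigma=\tau$, then $A_\sigma\cup B_\tau=K_s$ has treewidth $k+d+1$. Hence $\delta(A_\sigma\cup B_\tau)\ne0$.

If $\sigma\ne\tau$, choose $i$ with $S_i\ne T_i$. Let $P$ be block $i$, and let $Q\subset T_i\setminus S_i$ have size $D$. No edge joins $P$ to $Q$, so every edge lies in the complement of $P$ or in the complement of $Q$. Both complements have $k+1$ vertices. Pass from the first to the second by alternately removing a vertex of $Q$ and adding one of $P$, and put a $k$-subset at each end. This gives a canonical decomposition of width $k$ whose tree is a path. So the pattern lies in $\mathcal F^{\mathsf L(k)}$, and $\delta(A_\sigma\cup B_\tau)=0$.

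The matrix of Lemma C.2 is therefore diagonal and nonsingular, which gives $2n^s\ge2^{ar/4}\ge2^{as/8}$. Hence

$$\log_2n\ge\frac a8-\frac1s\ge\frac a{10}\ge\frac{s}{40D}.\qquad∎$$

### E.2 Part 2: the upper bounds

We use three published results.

1. There are connected cubic graphs with $O(w)$ vertices and treewidth at least $w$, namely expanders (see Grohe & Marx, 2009).
2. Every graph of treewidth at least $t$ has a minor with $O(t^5)$ vertices and treewidth at least $t/(\log t)^{O(1)}$ (a weak form of the main theorem of Chekuri & Chuzhoy, 2015).
3. Every graph of treewidth at least $\tau\ge2$ has a nonempty vertex set $W$ and, for each $(u,v)\in W^2$, a distribution on $u$–$v$ paths with the following property. For uniformly random $(u,v)$, the random path contains any given vertex with probability $O((\log\tau)/\tau)$. This is the uniform concurrent flow of Feige et al. (2008), as applied in Marx (2010, Section 3), with each flow normalized to value one.

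**Lemma E.1.** *There are constants $c,C$ such that the following holds for all large $t$ and all $j\ge1$. If $J$ is a cubic graph on $m$ vertices and*

$$Ct^5\left(\frac{m(\log t)^c}{t}\right)^j<1,\tag{3}$$

*then every graph of treewidth at least $t$ contains an $8j$-model of $J$.*

*Proof.* A model in a minor extends to the original graph by replacing each vertex with its branch set. By results 2 and 3, we may therefore work in a graph with $O(t^5)$ vertices in which the random path contains any given vertex with probability at most $\rho=(\log t)^c/t$.

Choose $w_a\in W$ uniformly and independently for each $a\in V_J$. Orient the edges of $J$ arbitrarily, and independently draw a $w_a$–$w_b$ path $P_{ab}$ for each edge $ab$. Let $U_a$ be the union of the three paths belonging to the edges at $a$. Then $U_a$ is connected, and $U_a\cap U_b\ne\emptyset$ for every edge $ab$.

By Vizing's theorem, $E_J$ splits into four matchings. Within one matching the paths are independent, and each has the distribution in result 3. So a given vertex lies on $j$ paths of a given matching with probability at most $(m\rho)^j$. By (3) and a union bound, in some outcome every vertex lies on fewer than $4j$ paths in total. Each path belongs to two of the sets $U_a$, so these sets form an $8j$-model. ∎

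Given $k$ and $j$, put $q=8j$. By result 1, choose a connected cubic graph $J$ with $\mathsf{tw}(J)\ge q(k+1)$ and $m=O(jk)$ vertices. The pair $(X_0(J)^{[q]},X_1(J)^{[q]})$ has size at most $(4m+1)^q$.

By Lemma C.1(c), $\delta$ vanishes on $\mathcal F^{\mathsf F(k)}\supset\mathcal F^{M(k)}$. If $t$ satisfies (3), then Lemmas E.1 and C.1(a) give $\delta(F)>0$ whenever $\mathsf{tw}(F)\ge t$. By Fact 2.1(c), this includes every $F\notin\mathcal F^{M(k+t)}$. So the pair has slack $t$.

For (b), take $t=\lceil k^{1+\varepsilon}\rceil$ and $j=\lceil20/\varepsilon\rceil$. For large $k$ the fraction in (3) is at most $k^{-2\varepsilon/3}$, so the left side is $O(k^{10}\cdot k^{-13})<1$. The size is $k^{O(1/\varepsilon)}$.

For (c), take $t=\lceil k(\log k)^{c+2}\rceil$ and $j=\lceil\log k\rceil$. The fraction is $O(1/\log k)$, so its $j$-th power is $k^{-\omega(1)}$ and (3) holds. The size is $k^{O(\log k)}$. ∎

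## F Proof of Theorem 3.5

### F.1 Part 1: the lower bound

For large $k$, choose the largest $\ell$ such that $k_0:=4m+2\ell-4\le k$, where $m=2^\ell$. Then $m=\Omega(k)$. Let $Z$ consist of the $4\ell$ vertices $z_{r,h,c}$ with $r\in\{1,2\}$, $1\le h\le\ell$ and $c\in\{0,1\}$.

For $\mathcal A\subset\{0,1\}^\ell\times\{0,1\}^\ell$, define a graph $\Gamma(\mathcal A)$ on $Z$ and two cliques $Q_1,Q_2$, each a copy of $\{0,1\}^\ell$. Its other edges are as follows:

- $z_{r,h,0}$ is adjacent to $z_{r,h,1}$;
- $x\in Q_r$ is adjacent to $z_{r,h,1-x_h}$ for every $h$;
- $x\in Q_1$ is adjacent to $y\in Q_2$ iff $(x,y)\notin\mathcal A$.

Glue $\Gamma(\mathcal A)$ and $\Gamma(\mathcal B)$ along $Z$. The result has $4m+4\ell$ vertices, partitioned into $4+2\ell$ cliques. An independent set meeting all these cliques spells two strings $x,y$ on $Z$. It must then select $x$ in both copies of $Q_1$ and $y$ in both copies of $Q_2$, which is possible iff $(x,y)\in\mathcal A\cap\mathcal B$. So the glued graph has a vertex cover of size $k_0$ iff $\mathcal A\cap\mathcal B\ne\emptyset$.

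In each half, add for every edge a new vertex adjacent to both its ends. The $\mathsf{fvs}$ of the new glued graph equals the vertex cover number of the old one. Indeed, deleting a vertex cover leaves a forest. Conversely, a set meeting all the new triangles becomes a vertex cover when each new vertex in it is replaced by a neighbor.

Finally, in the first half, attach $k-k_0$ disjoint triangles to a vertex of $Z$ by bridges. The resulting pattern $F(\mathcal A,\mathcal B)$ has $\mathsf{fvs}\le k$ iff $\mathcal A\cap\mathcal B\ne\emptyset$. If $\mathcal A\cap\mathcal B=\emptyset$, some half has an edge between $Q_1$ and $Q_2$, so the pattern is connected.

By Fact 2.1(a), the entry $\delta(F(\mathcal A,\overline{\mathcal A'}))$ is thus nonzero iff $\mathcal A\subset\mathcal A'$. These entries form a nonsingular triangular matrix of order $2^{m^2}$. Lemma C.2 gives $2n_k^{4\ell}\ge2^{m^2}$, that is, $n_k\ge2^{\Omega(k^2/\log k)}$. ∎

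### F.2 Part 2: the upper bound

**Lemma F.1.** *A minor-minimal graph $J$ with $\mathsf{fvs}(J)>k$ has maximum degree at most $6k+3$ and at most $3(k+1)(6k+3)$ edges.*

*Proof.* By minimality, each edge $e$ has a set $S_e$ of at most $k$ vertices such that $J-e-S_e$ is a forest. This set contains neither end of $e$, since otherwise $J-S_e$ would be a forest.

*Degree bound.* Fix a vertex $v$, and choose $T\subset V_J\setminus\{v\}$ with $|T|\le k$ such that $J-v-T$ is a forest. Consider the paths in this forest that join two distinct neighbors of $v$. If $k+2$ of them were disjoint, they would give $k+2$ cycles meeting only in $v$. For an edge $e$ at $v$ on one of these cycles, $S_e$ would have to meet the other $k+1$ outside $v$, which is impossible.

For subtrees of a forest, the packing and covering numbers coincide. So at most $k+1$ vertices meet all these paths. Adding them to $T$ gives a set $Z$ with $|Z|\le2k+1$ such that every component of $J-v-Z$ is a tree with at most one edge to $v$. Let $\mathcal D$ be the set of components with exactly one such edge. It suffices to show that $|\mathcal D|\le2|Z|$.

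Suppose otherwise. Choose an inclusion-minimal $\mathcal C\subset\mathcal D$ with $|\mathcal C|>2|X|$, where $X$ is the set of neighbors of $\mathcal C$ in $Z$. Fix $C_0\in\mathcal C$. By minimality and Hall's theorem, we can assign each member of $\mathcal C\setminus\{C_0\}$ to a neighbor in $X$ so that no vertex receives more than two. Since $|\mathcal C|-1\ge2|X|$, each vertex of $X$ receives exactly two.

For each $x\in X$, this gives a cycle through $v$, $x$ and the two components assigned to $x$. These cycles meet only in $v$, and they avoid the edge $e$ from $v$ to $C_0$. So $S_e$ has at least $|X|$ vertices in $X\cup\bigcup\mathcal C$, and the set $S'=(S_e\setminus\bigcup\mathcal C)\cup X$ has at most $k$ elements.

In $J-S'$, each member of $\mathcal C$ is a tree attached by a single edge, and the rest is a subgraph of $J-e-S_e$. Hence $J-S'$ is a forest, a contradiction.

*Edge bound.* By minimality, there is a set $S$ of $k+1$ vertices such that $J-S$ is a forest. At most $\beta=(k+1)(6k+3)$ edges meet $S$.

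A vertex of $J-S$ with no neighbor in $S$ has degree at least 3. Indeed, a vertex of degree at most 1 could be deleted. One of degree 2 would have non-adjacent neighbors, so it could be suppressed without changing $\mathsf{fvs}$.

Thus at most $\beta$ vertices have degree at most 2 in the forest $J-S$. A forest has no more vertices of degree at least 3 than leaves, so $J-S$ has at most $2\beta$ vertices. Hence $J$ has at most $3\beta$ edges. ∎

Let $F$ be connected with $\mathsf{fvs}(F)>k$, and let $J_0$ be a minimal minor of $F$ with $\mathsf{fvs}(J_0)>k$. Each component of $J_0$ contains a cycle, so there are at most $k+1$ components. Extend the branch sets of $J_0$ to a partition of $V_F$ into connected sets. The quotient is connected, so adding at most $k$ of its edges to $J_0$ gives a connected minor $J$ of $F$. This graph has $\mathsf{fvs}(J)>k$, maximum degree $O(k)$ and $O(k^2)$ edges.

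The pair $(X_0(J)^{[1]},X_1(J)^{[1]})$ has size $2^{O(k)}$. By Lemma C.1 and Fact 2.2, its difference is nonnegative and vanishes on $\mathcal F^{\mathsf{Sub}(k)}$. It is positive on every graph having $F$ as a component. This proves the statement about single patterns.

There are $2^{O(k^2\log k)}$ possible graphs $J$. Taking disjoint unions of their pairs, as in Appendix D.1, gives a universal counterexample of size $2^{O(k^2\log k)}$. ∎

## G Proof of Theorem 4.1

**Lemma G.1.** *For every aggregation architecture $N$ there is a set $\mathcal P$ of finite linear combinations of homomorphism counts such that two graphs are $N$-equivalent iff they agree on all of $\mathcal P$.*

*Proof.* Call an expression a *polynomial* if it is built from constants and the indicators $\mathbb I[x=y]$ and $\mathbb I[xy\in E]$ by addition, multiplication and summation over vertex variables. Expanding a polynomial without free variables and eliminating its equalities gives a linear combination of homomorphism counts.

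We show by induction that each coloring $c$ has a unital algebra $\mathcal P_c$ of polynomials such that two tuples, in any two graphs, have the same color iff they agree on $\mathcal P_c$. For atomic types, the indicators generate such an algebra. For an aggregation step, take the algebra generated by the sums

$$\sum_{\mathbf w}\mathbb I[\mathsf{atp}(\mathbf u,\mathbf w)\in\Theta]\prod_if_i(\mathbf y_i),\qquad f_i\in\mathcal P_{c_i}.$$

These sums are functions of the hashed multisets. Conversely, only finitely many colors occur in two given graphs. By interpolation, $\mathcal P_{c_i}$ contains a polynomial that agrees on these graphs with the indicator of any chosen color. So the sums determine all multiplicities. Let $\mathcal P$ be the union of the algebras for the colorings of the empty tuple. ∎

A model with a homomorphism expressivity has such a set $\mathcal P$ by definition.

**Part (a).** By (2), $G\otimes L$ and $H\otimes L$ agree on $\mathcal F^M$. They are therefore $M$-equivalent, and hence $N$-equivalent.

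**Part (b).** Some $p=\sum_F\alpha_F\mathsf{hom}(F,\cdot)\in\mathcal P$, written over non-isomorphic graphs $F$, is not $M'$-invariant. So $\alpha_F\ne0$ for some $F\notin\mathcal F^{M'}$. By (2),

$$g(L):=p(G\otimes L)-p(H\otimes L)=\sum_F\alpha_F\,\delta(F)\,\mathsf{hom}(F,L)$$

has a nonzero coefficient. A unitriangular change of basis rewrites $g$ as a nonzero combination of injective homomorphism counts.

On the vertex set $\{1,\dots,n\}$, this is a multilinear polynomial in the edge indicators of $L$. Consider a monomial whose edges form a graph $F_0$ with $v$ vertices, none isolated. The injective count of $F_0+iK_1$ contributes to it with the factor $|\mathrm{Aut}(F_0)|\,(n-v)\cdots(n-v-i+1)$, and these factors have distinct degrees in $n$. Choose $F_0$ with the most edges such that some $F_0+iK_1$ has a nonzero coefficient. For large $n$, all monomials of shape $F_0$ then have a nonzero coefficient, and they have the top degree.

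If $F_0$ has no edges, $g$ is a nonzero constant on $n$-vertex graphs. Otherwise $g$ has $\Omega(n)$ top-degree monomials on disjoint sets of variables. A multilinear polynomial of fixed degree with $r$ such monomials vanishes on a uniformly random Boolean input with probability tending to zero as $r\to\infty$ (Meka et al., 2016). So $g(L)\neq0$ for almost all $L$, and for these $N$ distinguishes $G\otimes L$ from $H\otimes L$.

**Part (c).** Suppose $G$ and $H$ are $N$-equivalent. By (1) and closure under contraction, $\delta$ vanishes on $\mathcal F^N$. Hence $\mathcal F^N\subset\mathcal F^{M'}$, and $N$ is bounded by $M'$, a contradiction. ∎

Corollary 4.2 follows by taking $M=M'=\mathsf F(2)$ and the pair of Example 3.2, which is 2-FWL-equivalent by Fact 2.2.
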